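# How Far Scaling to Prescribed Ray Sums Can Distort a Positive Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ and $Y$ be $n\times n$ matrices with entries in $[1,M]$. Fix a finite set of at least two lattice directions. Let $H$ be the matrix that has the line sums of $Y$ in these directions and is obtained from $X$ by one positive factor for each line. The entries of $H$ always lie between $\exp(-3M^2n^2)$ and $Mn$. It is shown that both exponents of $n$ are best possible if three of the directions are oblique with slopes of the same sign. In that case, for every $\varepsilon>0$ there is an $M$ such that, for all large $n$, some $H$ has one entry below $\exp(-n^{2-\varepsilon})$ and another above $n^{1-\varepsilon}$, even with $X$ the matrix of ones. For every other set of directions the entries are at least $\exp(-Cn^{\varepsilon})$, where $C$ depends only on $\varepsilon$, $M$ and the directions. The main idea is to construct $H$ first, by alternating two periodic patterns near a corner, and then to obtain $Y$ by duality.

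## INTRODUCTION

Regard an $n\times n$ matrix as a function on $G=\{0,\dots,n-1\}^2$. Let $D$ be a set of $m\ge2$ pairwise nonproportional integer forms $\ell(i,j)=ai+a'j$. A *ray* of $\ell$ is a nonempty level set of $\ell$ in $G$. We write $Y(L)$ for the sum of $Y$ over $L$. Given positive numbers $\xi_L$, one for each ray of each form, the matrix
$$H(p)=X(p)\prod_{L\ni p}\xi_L$$
is called a scaling of $X$. For $D=\{i,j\}$ this is the scaling of Sinkhorn [11]. Oblique rays occur in tomography, where $X$ is an earlier image and only the ray sums of the present image $Y$ can be measured. This is one of the motivating examples of Bapat and Raghavan [1].

Their theorem, which extends one of Darroch and Ratcliff [5], implies that if $X$ and $Y$ are nonnegative with the same zero pattern, then some scaling $H$ of $X$ has the ray sums of $Y$. It is unique, since two such matrices satisfy $\sum(H-H')\log(H/H')=0$, the sum being over their support. When $X\equiv1$, it is the maximum entropy reconstruction of $Y$ [8, 10].

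In particular, positive data give a positive $H$. One may ask whether data bounded away from zero and infinity give an $H$ with the same property. For rows and columns they do. If $X$ and $Y$ have entries in $[1,M]$, then $h_{ij}h_{kl}$ is within a factor $M^2$ of $h_{il}h_{kj}$, and summing over $k,l$ gives $M^{-3}\le h_{ij}\le M^4$. We show that oblique rays can destroy this almost completely, and we determine the sets of directions for which they do.

Let $\kappa$ be the larger of the number of forms in $D$ with $aa'>0$ and the number with $aa'<0$. Our main result is the following.

**THEOREM 1.** *For positive $n\times n$ matrices $X,Y$, let $H$ be the scaling of $X$ with the ray sums of $Y$.*

(i) *If $X$ and $Y$ have entries in $[1,M]$, then $\exp(-3M^2n^2)\le H\le Mn$.*

(ii) *Let $\kappa\le2$ and $\varepsilon>0$. If $X$ and $Y$ have entries in $[1,M]$, then $H\ge\exp(-Cn^\varepsilon)$, where $C=C(D,M,\varepsilon)$.*

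(iii) *Let $\kappa\ge3$ and $\varepsilon>0$. There is an $M=M(D,\varepsilon)$ such that for every sufficiently large $n$, with $X\equiv1$ and a suitable $Y$ with entries in $[1,M]$,*
$$\min H\le\exp(-n^{2-\varepsilon}),\qquad \max H\ge n^{1-\varepsilon}.$$

Thus rows, columns and both diagonals fall under (ii), whereas $D=\{i,\ j,\ i+j,\ i+2j,\ 2i+j\}$ falls under (iii). Before turning to the proof we note a consequence for the iteration of Darroch and Ratcliff, which here reads
$$H_0\equiv1,\qquad H_{k+1}(p)=H_k(p)\prod_{L\ni p}\bigl(Y(L)/H_k(L)\bigr)^{1/m}.$$

**THEOREM 2.** *Let $\kappa\ge3$ and $\varepsilon>0$. There is an $M$ such that for all large $n$, and some $Y$ with entries in $[1,M]$, the iteration needs at least $n^{2-\varepsilon}$ steps to bring every entry within a factor $2$ of its limit.*

Indeed, the inequality of the arithmetic and geometric means gives $\sum H_k\le\sum Y\le Mn^2$. Hence $H_{k+1}\ge H_k/(Mn^2)$, and it remains to apply (iii) with $\varepsilon/2$, taking $\varepsilon<1$ as we may.

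**REMARK 1.** For positive multidimensional matrices with one dimensional marginals, bounds independent of the size follow from the work of Carlier and Laborde [3] and of Di Marino and Gerolin [6]. Enormous scale factors were exhibited by Straszak and Vishnoi [12] for specially constructed constraints, and by Franks and Reichenbach [7] for sparse three dimensional matrices. Their growth rates exceed what (i) permits, but they depend on the choice of the support. In (iii) the constraints are ordinary ray sums, there are no zeros, and $Y$ stays a fixed distance from the boundary of the nonnegative orthant.

We need four lemmas for the proof of Theorem 1. The first is a discrete form of Whitney's inequality [13], proved by the usual Steklov averages. The difference operator in its proof is the switching component of discrete tomography [9]. The second is a discrete relative of Boman's closed range theorem for sums of ridge functions [2].

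Let $V$ be the space of functions $\phi(p)=\sum_{L\ni p}\phi_L$. The numbers $\phi_L$, which are not unique, form a *representation* of $\phi$. The term belonging to the form $\ell$ is written $\phi_\ell$, and is regarded as a function either of $p$ or of $\ell(p)$. We put $\phi^\pm=\max(\pm\phi,0)$.

Let $Q$ be the absolute value of the product of the determinants of all pairs of forms in $D$. A *quasipolynomial* on an arithmetic progression is a function that is a polynomial of degree at most $m-2$ on each subprogression formed by every $Q$th term. Equivalence of norms in finite dimensions gives the following fact.

(N) Let $I,I'$ be fixed bounded nondegenerate intervals, and let $r$ be large compared with the step of the progression. Then the maximum modulus of a quasipolynomial on $rI$ is at most a constant times its mean modulus on $rI'$.

**LEMMA 1.** *Let $\ell\in D$, let $U$ be a bounded open set, and let $I'\subset I\subset\ell(U)$ be compact nondegenerate intervals. Let $\Gamma$ be a coset of $q\mathbf Z^2$, with $r/q$ large and $rU\cap\Gamma\subset G$. Let $\phi\in V$ have any representation, and let $e$ be the mean of $|\phi|$ on $rU\cap\Gamma$. Then there is a quasipolynomial $\pi$ on $\ell(\Gamma)$ such that, with means taken over points of $\ell(\Gamma)$,*
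$$\operatorname*{mean}_{rI}|\phi_\ell-\pi|\le Ce,\qquad \operatorname*{mean}_{rI}|\phi_\ell|\le C\Bigl(\operatorname*{mean}_{rI'}|\phi_\ell|+e\Bigr).$$
*Here $C$ depends only on $D,U,I,I'$. The same holds if $U$ is a closed rectangle with two sides parallel to the rays of $\ell$.*

*Proof.* The second inequality follows from the first and (N). For the first, take $U$ to be a rectangle and $I=\ell(U)$. The argument is uniform over translates of $U$, so after a change of scale we may assume $\Gamma=\mathbf Z^2$ and $\ell(\Gamma)=\mathbf Z$.

Put $d=m-1$. Choose integer vectors $w_1,\dots,w_d$, one in the kernel of each other form, with $\ell(w_l)=Q$. Writing $\Delta_hg(s)=g(s+h)-g(s)$, we have
$$\Delta_{h_1w_1}\cdots\Delta_{h_dw_d}\phi(p)=\Delta_{h_1Q}\cdots\Delta_{h_dQ}\phi_\ell(\ell(p)).$$
Let $0\le h_l\le t=\lfloor cr\rfloor$, with $c$ small. For each $s$ in the left three quarters of $rI$, at least $cr$ points $p$ with $\ell(p)=s$ make the left side involve only points of $rU$. So the right side has mean modulus at most $Ce$ over these $s$.

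Let $A$ be the average of the shifts by $0,Q,\dots,(t-1)Q$. Then $1-A$ is an average of operators $-\Delta_{hQ}$, and $\Delta_QA=\Delta_{tQ}/t$. Expanding $1=((1-A)+A)^{2d}$ gives $\phi_\ell=g_1+g_2$, where every term of $g_1$ contains $(1-A)^d$ and every term of $g_2$ contains $A^d$. On the left two thirds of $rI$ we obtain
$$\sum|g_1|\le Cre,\qquad \sum|\Delta_Q^dg_2|\le Cr^{1-d}e.$$
Summing $d$ times shows that $g_2$ is within $Ce$ of a quasipolynomial there. The right two thirds are treated in the same way. By (N), applied on the overlap, the two quasipolynomials differ by at most $Ce$.

For open $U$, cover $I$ by the interiors of the images of finitely many rectangles in $U$, and use (N) on the overlaps. ∎

**LEMMA 2.** *For every $\delta>0$ there are $\delta'>0$ and $C$ such that, for large $n$, every $\phi\in V$ has a representation with*
$$\sum_{|L|\ge\delta n}|\phi_L|\le\frac Cn\sum_{G'}|\phi|,$$
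*where $G'$ consists of the points of $G$ at distance at least $\delta'n$ from the corners.*

*Proof.* We may take $\delta$ small. Put $e=n^{-2}\sum_{G'}|\phi|$. Apply Lemma 1 with $q=1$ and $r=n-1$. For an oblique form, let $U$ be the open unit square with small closed discs at the corners removed. For rows or columns, let $U$ be the middle third of the square that crosses all of them. We obtain quasipolynomials $\pi_\ell$ with $\sum|\phi_\ell-\pi_\ell|\le Cne$, the sum being over the rays with at least $\delta n$ points.

It follows that $\sum_\ell\pi_\ell(\ell(p))$ has mean modulus at most $Ce$ on the central square of side $n/3$. On each coset of $Q\mathbf Z^2$ this function is a polynomial, so its coefficients of degree $l$ are $O(en^{-l})$. These coefficients are a fixed linear function of the coefficients of degree $l$ of the $\pi_\ell$. A fixed right inverse on the range gives quasipolynomials $\pi'_\ell$ with the same sum, whose coefficients of degree $l$ are $O(en^{-l})$. Then $|\pi'_\ell|\le Ce$ on $\ell(G)$, and $\phi_\ell-\pi_\ell+\pi'_\ell$ is the required representation. ∎

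We now construct the matrix for part (iii). Near the corner $(0,0)$ it will resemble $\exp(-\Lambda F)$, where $F$ has period $q$. The amplitude $\Lambda$ will be multiplied by $q/2$ each time the distance to the corner is divided by a number of order $\sqrt q$.

*The geometry.* After a reflection and changes of sign, at least three forms have $a,a'>0$, and none has $a,a'<0$. Call the forms with $a,a'>0$, and their rays, *positive*. Take three of them that are consecutive in order of slope. After multiplication by positive integers they become $x,z,y$ with $x+y=z$. Name them so that, on the positive quadrant, $x/z$ is largest on the edge $j=0$. Then suitable positive multiples of $x$ and $y$ have the form
$$\bar x=z-a_xj,\qquad \bar y=z-a_yi,\qquad a_x,a_y>0.$$
The *level* of a positive ray is the value of its form, except that for $x$ and $y$ we use $\bar x$ and $\bar y$. Let $b\ge2$ bound the ratio of any two of these level functions on the quadrant. Let $B\ge100b^2$ be a power of $2$.

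In the open quadrant put $U^-=\{z<1-2\gamma\}$ and $U^+=\{\bar x>1+2\gamma\}$. Fix $0<\gamma<1/10$ so small that the following hold.

(G1) Every positive form other than $x$ and $z$ maps $U^-\cup U^+$ onto $(0,\infty)$.

(G2) For large $r$, consider the rays of $x,y,z$ whose levels are within $3\gamma r$ of $r$. At least half the points of each lie on none of the others.

For (G1), such a form is proportional to $z+aj$ with $a\notin[-a_x,0]$, so the images of $\{z<1\}$ and $\{\bar x>1\}$ overlap. Condition (G2) holds because the three strips are transversal.

*The parameters.* Let $0<\beta<1/4$. Let $q\ge5$ be a prime dividing no determinant of two of the forms, and let $\lambda\ge B^4$ be a power of $2$. Let $0<\theta\le1$. Until the end of Lemma 4, $C_0$ denotes constants depending only on $D$, while $C$ and $c>0$ may also depend on $\beta,q,\lambda$. **No constant depends on $n$ or $\theta$.**

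The *class* of a ray is the value of its form modulo $q$. The sets $\Gamma_{s,t}=\{x\equiv s,\ y\equiv t\}$ are the cosets of $q\mathbf Z^2$. Call $\Gamma_{s,0}$ and $\Gamma_{0,s}$ *axial*. On residues define
$$\psi^+(0)=0,\qquad \psi^+(s)=s+1\quad(1\le s<q),\qquad \psi^-(s)=\psi^+(-s).$$
The functions $F^\pm=\psi^\pm(x)+\psi^\pm(y)-\psi^\pm(z)$ belong to $V$. They vanish on the axial cosets and lie in $[1,2q]$ elsewhere.

Put $r_k=\delta n\lambda^{-k}$, where $\delta=\delta(D)$ is so small that the triangle $K=\{z\le B^2r_0\}$ lies in $[0,n/4]^2$. Let $k_0$ be the first index with $r_{k_0}\le n^{1-\beta}$. Let $N$ be the last with $r_N\ge r_*$, where $r_*=r_*(D,\beta,q,\lambda)$ is sufficiently large. Put
$$\Lambda_k=(q/2)^{\max(0,k-k_0)},\qquad \psi_k=\Lambda_k\psi^\pm,$$
where the sign is $+$ for $k\le k_0$ and alternates afterwards.

*The passage from $\psi_{k-1}$ to $\psi_k$.* Fix $k_0<k\le N$, and write $r=r_k$ and $\Lambda=\Lambda_{k-1}$. Then $\psi_k(s)-\psi_{k-1}(s)=\Lambda J_s$. Here $J_0=J_g=0$ for one $g\in\{1,-1\}$, and $1\le J_s\le q^2$ for all other $s$. These other classes of the forms $x,y,z$ are called *moving* at stage $k$. At the stages $k\le k_0$ no class is moving.

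For a constant $T\ge1$ chosen below, define
$$\sigma(\zeta)=r^\beta(|\zeta-r|+\tau)^{-1-\beta}+h\,\mathbf 1_{|\zeta-r|\le T}\qquad(|\zeta-r|\le\gamma r),$$
and $\sigma=0$ elsewhere. Choose either $T\le\tau\le r$ and $h=0$, or $\tau=T$ and $h>0$, so that $\int\sigma=\Lambda$. This is possible by continuity, since the integral is less than $1$ when $\tau=r$ and $h=0$. Put
$$\omega(\zeta)=\int_\zeta^\infty\sigma,\qquad u(\zeta)=|\zeta-r|+\max\bigl(\tau,r^{\beta/(1+\beta)}\bigr),\qquad \mu=r^\beta u^{-1-\beta}.$$
Then $\mu\le1$, and $\mu\le\sigma$ on the support of $\sigma$. Off that support, for $0\le\zeta\le Cr$, we have $c\le r\mu\le C$. Integration of $\sigma$ over $[r,r+T]$ and over $[r,r+\min(\tau,\gamma r)]$ gives
$$\sup\sigma\le4\Lambda/T,\qquad r\mu\le(r/\tau)^{1+\beta}\le C\Lambda^{1+1/\beta}.\tag{1}$$

For a moving class $s$ we define numbers $P,R,W$ on the rays $L$ of that class of $x,y,z$ respectively. They equal $\Lambda$ at levels below $r/B$ and $0$ at levels above $Br$. In between, put
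$$P=\max_{L\cap\Gamma_{s,0}}\omega(z),\qquad R=\max_{L\cap\Gamma_{0,s}}\omega(z),\qquad W=\min\Bigl(\min_{L\cap\Gamma_{s,0}}P,\ \min_{L\cap\Gamma_{0,s}}R\Bigr).$$
This is the conjugation familiar from the dual transportation problem. Each of the sets involved comes within a bounded distance of both edges of the quadrant. So, for some $C_1=C_1(D,q)\ge1$,
$$\omega(\bar x+C_1)\le P\le\omega(\bar x),\qquad \omega(\bar y+C_1)\le R\le\omega(\bar y),\qquad \omega(z)\le W\le\omega(z-C_1).\tag{2}$$
Also $W\le P$ on $\Gamma_{s,0}$ and $W\le R$ on $\Gamma_{0,s}$. We take $T=24q^2C_1$.

Let $\nu=\theta r\mu(z)$ on the $z$-rays of moving class with $|z-r|\le\gamma r$, and let $\nu=1$ elsewhere. Let $S$ be the union of these rays over all stages. Define
$$H=e^{-F^+}\prod_{k_0<k\le N}\nu\,\exp(J_zW-J_xP-J_yR).\tag{3}$$
By (2), the factor for stage $k$ is $1$ where $z>2br_k$. Where $z<r_k/2$, it replaces $\psi_{k-1}$ by $\psi_k$.

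*The corner itself.* Some entries next to a corner are determined by the ray sums [4], so (3) needs one correction. Let $\rho_*=\rho_*(D,q)$ be so large that the applications of Lemma 1 below are valid at all scales above $\rho_*/4$. Take $r_*\ge B^3\rho_*$. Let $V_1$ be spanned by the indicators of the positive rays of level at most $\rho_*$, and let $F$ be the function $F^\pm$ belonging to $\psi_N$.

Start with $F'=F$. If some nonzero $\phi\ge0$ in $V_1$ vanishes wherever $F'$ does, subtract from $F'$ the largest multiple of $\phi$ that keeps it nonnegative. Each step creates a new zero in a fixed finite set, so the process stops. Then $0\le F'\le F$, and compactness gives
$$\sum|\phi|\le C\Bigl(\sum\phi^-+\sum_{F'=0}\phi^+\Bigr)\qquad(\phi\in V_1).\tag{4}$$
Multiply (3) by $\exp(\Lambda_N(F-F'))$, and call the result $H$ again. It is a scaling of the matrix of ones.

A ray of moving class whose level is within $3\gamma r_k$ of $r_k$ will be called *critical* at stage $k$.

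**LEMMA 3.**

(a) *We have $H=1$ on $\Gamma_{s,0}$, except possibly where $z\ge(1-2\gamma)r_k$ and $\bar x\le(1+2\gamma)r_k$ for a stage $k$ at which $s$ is moving. The same holds for $\Gamma_{0,s}$ and $\bar y$.*

(b) *We have $H\le1$ outside $S$.*

(c) *A positive ray of level $\rho$ has $H(L\cap S)\le C\theta\rho$. Every other ray has $H(L\cap S)\le C\theta n$.*

(d) *A critical ray at stage $k$ has $H(L)\ge c\theta r_k$.*

*Proof.* Part (a) follows from (2). Outside the zones $r_k/2\le z\le2br_k$ with $k>k_0$, we clearly have $H\le1$. Fix one such zone. There
$$H=\nu e^{-J_s(P-W)}\le\nu\quad\text{on }\Gamma_{s,0},$$
and similarly on $\Gamma_{0,s}$.

At a nonaxial point, replacing each of $P,R,W$ by $\omega(z)$ turns $-\log(H/\nu)$ into a convex combination of $\Lambda_{k-1}F^\pm$ and $\Lambda_kF^\mp$, which is at least $\Lambda$. By (1) and (2), and since $\bar x,\bar y\le z$, the true value is smaller by at most $12q^2C_1\Lambda/T=\Lambda/2$. Thus $H\le\nu e^{-\Lambda/2}$. This proves (b), and with (1) it gives $H\le C\theta$ at the nonaxial points of $S$.

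A ray that is not positive meets each $z$-ray at most once. Stage $k$ therefore contributes at most $C\theta r_k^{1+\beta}$ to its sum over $S$. These contributions total at most $C\theta n$, because $r_k\le n^{1-\beta}$.

Now let $L$ be a positive ray meeting the zone, so that its level is comparable with $r$. Along $L$ we have $z=\zeta+aj$, with $\zeta$ fixed, $|a|\le C$ and $0\le j\le Cr$. By (2) and the properties of $\mu$, we have $P-W\ge\int_{\bar x}^z\mu-C$ on $\Gamma_{s,0}$. Hence, on $S\cap\Gamma_{s,0}$,
$$\frac H{\theta r}\le C\mu(z)\exp\Bigl(-\int_{z-a_xj}^z\mu\Bigr).$$
If $j\le cu(\zeta)$ with $c$ small, then $\mu$ is comparable with $\mu(\zeta)$ on the interval of integration. The right side is then at most $C\mu(\zeta)e^{-cj\mu(\zeta)}$. Otherwise $u(z)\le Cj$, the integral is at least $cu(z)\mu(z)$, and the right side is at most
$$\frac Cr\Bigl(\frac r{u(z)}\Bigr)^{1+\beta}\exp\Bigl(-c\Bigl(\frac r{u(z)}\Bigr)^\beta\Bigr)\le\frac Cr.$$
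Both bounds have bounded sums over $j$. The cosets $\Gamma_{0,s}$ are symmetric, and (c) follows.

For (d), let $L$ have class $s$ and level $\zeta$. By symmetry we may suppose that it is a ray of $x$ or of $z$. Throughout the zone, $\nu\ge c\theta r\mu(z)$.

The ray contains an axial point with $H=\nu$ and $|z-\zeta|\le C_1$. For a $z$-ray, take a point attaining the minimum that defines $W$. For an $x$-ray, take the point of $L\cap\Gamma_{s,0}$ with least $z$, at which $P=\omega(z)\le W\le P$. This proves (d) when $\mu(\zeta)\ge c_1$, for any fixed $c_1>0$.

Suppose $\mu(\zeta)<c_1$, with $c_1$ small. Then $u(\zeta)\ge10r^{\beta/(1+\beta)}\ge10T$. For $|\zeta'-\zeta|\le u(\zeta)/4$ it follows that $|\zeta'-r|+\tau\ge u(\zeta)/2$. So the term with $h$ vanishes at $\zeta'$, and $\sigma(\zeta')\le C\mu(\zeta)$. Also $1/\mu(\zeta)\le2u(\zeta)$. Hence the points of $L\cap\Gamma_{s,0}$ with $j\le c/\mu(\zeta)$ satisfy
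$$P-W\le\int_{\bar x}^z\sigma\le C,\qquad H\ge c\theta r\mu(\zeta).$$
Their number is at least a constant times $1/\mu(\zeta)$. This proves (d). ∎

The next lemma is the dual form of the assertion that $H$ has the ray sums of a matrix bounded above and below.

**LEMMA 4.** *There is a $C_*$, depending only on $D$, with the following property. Let $\lambda^2\ge2C_*q$, and let $n$ be large. For $\phi\in V$ put $E=\sum_G(\phi^-+H\phi^+)$. Then*
$$\sum_SH\phi^-\le C\theta E,\qquad \sum_G|\phi|\le CE/\theta.$$

*Proof.* Outside a region of diameter $O(n^{1-\beta})$ at the origin we have $H\ge e^{-2q}$, so $\sum|\phi|\le CE$ there. Lemma 2 gives a representation with $\sum|\phi_L|\le CE/n$, where the sum is over the rays meeting $K$ that are either not positive or of level at least $r_0/B$.

By Lemma 3(b) and (c), the rays that are not positive contribute at most $CE$ to $\sum_K(1+H)|\phi|$, and at most $C\theta E$ to $\sum_SH|\phi|$. We may therefore delete their terms and work in $K$. The sum of $\phi^-+H\phi^+$ over $K$ remains at most $CE$.

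Let $A(\rho)$ be the largest mean of $|\phi_L|$ over the rays of one positive form and one class with levels in $[\rho,2\rho]$. Put $A_k=A(r_k/B)$. For $1\le k\le N$, let $E_k$ be the sum of $\phi^-+H\phi^+$ over $r_k/B^2\le z\le B^2r_{k-1}$. Then
$$r_0^2A_0+\sum_kE_k\le CE.\tag{5}$$
Fix $k$, and write $r=r_k$ and $t_k=A_{k-1}+CE_k/r^2$, with $C$ sufficiently large. We estimate the $\phi_L$ from the outside inwards, using $|\phi|=\phi^-+H\phi^+$ wherever $H=1$.

*Between two stages.* Every class of a positive form is the image of an axial coset. Let $\rho$ run through the numbers $2^{-l}r_{k-1}/B$ that are at least $Br$. On $\{\rho/2b<z<8b\rho\}$ we have $H=1$ on the axial cosets. For each class, Lemma 1 gives a quasipolynomial $\pi_\rho$ that approximates $\phi_\ell$ on the levels $[\rho,4\rho]$ with mean error at most $CE_k/r^2$.

By (N), the first of these is at most $C_0A_{k-1}+CE_k/r^2$ in modulus on all of $[0,4\rho]$. Likewise $|\pi_\rho-\pi_{\rho/2}|\le CE_k/r^2$ on $[0,4\rho]$. Adding these bounds gives
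$$A(\rho)\le C_0t_k,\tag{6}$$
in particular for $\rho=Br$. The constant $C_0$ does not depend on the number of steps.

*Across a stage.* Say that a class is *bounded by $t$ on $I$* if the mean of $|\phi_L|$ over its rays with levels in $rI$ is at most $t$. All open sets below are intersected with $\{B^{-2}<z<B^2\}$. From (6), Lemma 3(a) and the second inequality of Lemma 1 we obtain three statements.

- The classes of $x,y,z$ that are not moving are bounded by $C_0t_k$ on $[1/B,2B]$. Indeed, each is the image of an axial coset on which $H=1$ throughout the region.
- The same holds for all classes of the other positive forms. Here we use the cosets $\Gamma_{s,0}$, the set $U^-\cup U^+$, and (G1).
- The moving classes are bounded by $C_0t_k$ on $[1+3\gamma,2B]$. Here we use $U^+$ and its analogue for $\bar y$.

To reach the moving classes on the inner side, choose integer vectors $w,w'$ of length at most $C$ with
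$$x(w)=0,\quad y(w)\equiv g,\qquad z(w')=0,\quad y(w')\equiv-g.$$
Let $U_0$ be a fixed disc whose closure lies in the open quadrant and in $\{1/4<z<1/3\}$. For $p\in rU_0\cap\Gamma_{0,0}$ put $p_l=p+l(w+w')$, $0\le l\le q$. Then $p_l\in\Gamma_{lg,0}$. The point $p_l+w$ shares its $x$-ray with $p_l$ and its $z$-ray with $p_{l+1}$. With $\tilde\phi=\phi-\phi_x-\phi_z$, this gives
$$\phi_x(p_{l+1})-\phi_x(p_l)=(\phi-\tilde\phi)(p_{l+1})-(\phi-\tilde\phi)(p_l+w)\le e_l,$$
where
$$e_l=|\phi(p_{l+1})|+\phi^-(p_l+w)+|\tilde\phi(p_{l+1})|+|\tilde\phi(p_l+w)|.$$
Summing from $0$ up to $l$ bounds $\phi_x(p_l)$ above, and summing from $l$ up to $q$ bounds it below. Thus
$$|\phi_x(p_l)|\le|\phi_x(p_0)|+|\phi_x(p_q)|+e_0+\dots+e_{q-1}.\tag{7}$$

The $x$-rays through $p_0$ and $p_q$ have class $0$. The $y$-rays occurring in $e_l$ have class $0$ or $g$. None of these is moving, and $H(p_{l+1})=1$. The number of points $p$ is comparable with $(r/q)^2$, and a line contains at most $C_0r/q$ of them. So each of the $q+2$ terms on the right of (7) has mean at most $C_0t_k$.

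Hence $|\phi_x(p_l)|$ has mean at most $C_0qt_k$. So has $|\phi_z(p_l)|$, since $\phi_z=\phi-\tilde\phi-\phi_x$. Every class of $x$ and $z$ is therefore bounded by $C_0qt_k$ on a fixed small interval around the level of the center of $U_0$. The same holds for $y$ by symmetry. Lemma 1, applied with $U^-$, extends these bounds to $[1/B,1-3\gamma]$. In particular,
$$A_k\le C_*qA_{k-1}+CE_k/r_k^2,$$
with $C_*$ depending only on $D$. For $k\le k_0$ this holds without (7).

Since $\lambda^2\ge2C_*q$, we have $r_k^2A_k\le\frac12r_{k-1}^2A_{k-1}+CE_k$. By (5), both $\sum r_k^2A_k$ and $\sum r_k^2t_k$ are at most $CE$. The argument for (6) can also be continued from $r_N/B$ down to $\rho_*$, which takes a bounded number of steps. Writing $\rho_L$ for the level of $L$, we conclude that
$$\sum\rho_L|\phi_L|\le CE,\tag{8}$$
the sum being over the noncritical positive rays that meet $K$ and have $\rho_L>\rho_*$.

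*The critical rays.* For $p\in L$ we have
$$\phi_L^-\le\phi^-(p)+\sum_{L'\ni p,\ L'\ne L}|\phi_{L'}|,\qquad \phi_L^+\le\phi^+(p)+\sum_{L'\ni p}\phi_{L'}^-.$$
Sum the first inequality over the critical rays $L$ of stage $k$ and the points supplied by (G2). This gives $r\sum\phi_L^-\le Cr^2t_k$. Multiply the second by $H(p)$ and sum over all points of these rays. Since $H(L')\le Cr$ and $H(L)\ge c\theta r$ by Lemma 3, we get $\theta r\sum\phi_L^+\le Cr^2t_k$.

Combining these estimates with (8), we have
$$\sum\rho_L\phi_L^-\le CE,\qquad \sum\rho_L|\phi_L|\le CE/\theta,$$
now summed over all positive rays that meet $K$ and have $\rho_L>\rho_*$. The first inequality and Lemma 3(c) give $\sum_SH\phi^-\le C\theta E$.

The remaining rays form a function $\phi_1\in V_1$. On the finite set that they cover, $|\phi-\phi_1|\le CE$ by (8), and $H=1$ where $F'=0$. Thus (4) gives $\sum|\phi_1|\le CE$, and the lemma follows. ∎

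*Proof of Theorem 1.* (i) Put $f=\log(H/X)\in V$. Since $H-Y$ is orthogonal to $V$,
$$\sum Yf=\sum H\log(H/X)\ge\sum(H-X)\ge-Mn^2.$$
Also $f^+\le H$ and $\sum H\le Mn^2$. Therefore
$$\sum|f|\le\sum Y|f|=2\sum Yf^+-\sum Yf\le3M^2n^2.\tag{9}$$
This gives the lower bound. The upper bound holds because every ray sum is at most $Mn$.

(ii) Constants now depend on $D$ and $M$, and by (i) we may assume that $n$ is large. We use two consequences of $H(L)=Y(L)$. By Jensen's inequality, the mean of $f$ over a fixed fraction of a ray is at most $C$. Also, every ray has a point with $f\ge-\log M$.

Call a form *short* at a corner if it attains an extreme value on $G$ at that corner alone. At most two forms are short at each corner. Measure them from the corner, so that they are positive on the rest of $G$, and call their values levels. When there are two, normalize them so that their ratio ranges over an interval $[1/b,b]$ with $b>1$. Let $b_0\ge2$ bound these numbers $b$. Fix a small $\delta$. A *corner ray* is a ray of a short form with level at most $\delta n$. All other rays are *long*.

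A ray that is long, or has level at least $\delta n/b_0^2$, contains at least $cn$ points at distance at least $cn$ from the corners. By Lemma 2 and (9), we can choose a representation with $\sum|f_L|\le Cn$, summed over all rays through such points. Jensen's inequality then gives $f_L\le C$ for all long rays and for all corner rays of level at least $\delta n/b_0^2$. A point with $f\ge-\log M$ now shows that $|f_L|\le C$ for the corner rays of level at least $\delta n/b_0$.

Let $u^*(r)$ be $1$ plus the largest $|f_L|$ over corner rays of level at least $r$. Let $w^*(r)$ be $1$ plus $1/r$ times the sum of the $\lceil r\rceil$ largest $|f_L|$ over long rays. We prove two inequalities between them.

The points within distance $\rho$ of the corners carry $H$-mass at most $C\rho^2$, for $1\le\rho\le cn$. This follows from the sums on the corner rays or, at a corner without short forms, from $f\le C$. Given $1\le k\le n$, take $\rho=c\sqrt{kn}$ with $c$ small. Then fewer than $k$ long rays have more than half their mass at these points. Every other long ray has a point farther out with $H\ge1/2$. At that point every term of $f$ is at most $Cu^*(c\rho)$. Hence the $k$th largest $|f_L|$ over long rays is at most $Cu^*(c\sqrt{kn})$, and
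$$w^*(r)\le\frac Cr\sum_{k\le\lceil r\rceil}u^*(c\sqrt{kn})\qquad(1\le r\le n).\tag{10}$$

Next we claim that, for a sufficiently large constant $r'$,
$$u^*(r/2)\le u^*(r)+Cw^*(r)\qquad(r'\le r\le\delta n/b_0).\tag{11}$$
Near a corner, let $w\le C$ be the part of $f$ that comes from the forms that are not short there. If there is one short form, the two consequences above give $-C\le f_L\le Cw^*(r)$ for its rays with levels in $[r/2,r]$. They also give $|f_L|\le Cw^*(r')$ at levels below $r'$.

Suppose there are two short forms $s,t$, and write $f=u(s)-v(t)+w$. Put
$$\chi(a)=\operatorname{sgn}(a)\,(|a|-u^*(r))^+,\qquad \phi=\chi(u(s))-\chi(v(t)),$$
with each term of $\phi$ taken to be zero at levels $\ge r$. Then $\phi\in V$, and $\phi$ is supported where $\min(s,t)<r$. There $\phi\,(u-v)\ge0$ and $|\phi|\le|u-v|$.

Where $|u-v|>|w|+\log2M$, either $H\ge2M$ and $\phi\ge0$, or $H\le1/2$ and $\phi\le0$. In both cases $(H-Y)\phi\ge|\phi|/2$. Elsewhere $|\phi|\le|w|+\log2M$, and $(H-Y)\phi\ge-C|\phi|$, since $\phi<0$ implies $H\le Me^w\le C$. As $\sum(H-Y)\phi=0$, we obtain
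$$\sum|\phi|\le Cr^2w^*(r).\tag{12}$$

A corner ray with level in $[rb^{-(l+1)/2},rb^{-l/2})$ has at least $cr$ points where the other level is at least $rb^{-l/2}$. Apply (12) successively for $l=0,1,\dots$, a bounded number of times. It follows that the sums of $|\chi(u)|$ and of $|\chi(v)|$ over levels at least $r/2b^2$ are at most $Crw^*(r)$. Jensen's inequality now gives
$$u\le u^*(r)+Cw^*(r),\qquad -v\le u^*(r)+Cw^*(r)$$
at levels at least $r/2b$. A point with $f\ge-\log M$ on each ray gives the same bounds for $-u$ and $v$ at levels at least $r/2$. This proves (11).

Suppose that $w^*(r)\le C(n/r)^\alpha$ for $1\le r\le n$, where $0<\alpha\le1$. This is true for $\alpha=1$. Then (11) gives $u^*(r)\le C(n/r)^\alpha$ for $r'\le r\le n$, and (10) gives $w^*(r)\le C(n/r)^{\alpha/2}$. After finitely many repetitions, $u^*(r')$ and $w^*(r')$ are at most $Cn^\varepsilon$, with $C$ now depending on $\varepsilon$ as well.

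This bounds $|f|$ except where there are two short forms and $\min(s,t)<r'$. At those points $|u-v|\le2u^*(r')+|\phi|$, and (12) applies with $r=r'$. Hence $|f|\le Cn^\varepsilon$ everywhere.

(iii) Let $\lambda$ be the least power of $2$ with $\lambda^2\ge2C_*q$. For large $q$ we have $\lambda\ge B^4$, and
$$\alpha=\frac{\log(q/2)}{\log\lambda}\longrightarrow2\qquad(q\to\infty).$$
Fix $\beta$ and $q$ with $2\beta<\varepsilon$, $\alpha\ge1$ and $(1-\beta)\alpha>2-\varepsilon$. Then fix $\theta$ so that the first bound in Lemma 4 is at most $E/2$. Let $H$ be the matrix constructed above.

By Lemma 3(b), every $\phi\in V$ satisfies $\sum H\phi^-\le\sum\phi^-+E/2$. Since $E=\sum\phi^-+\sum H\phi+\sum H\phi^-$, it follows that
$$E\le2\sum H\phi+4\sum\phi^-.$$
The second bound in Lemma 4 now gives an $\eta\in(0,1]$, independent of $n$, such that
$$\eta\sum\phi^+-2\sum\phi^-\le\sum H\phi\qquad(\phi\in V).$$
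The left side is the minimum of $\sum Y\phi$ over all $Y$ with entries in $[\eta,2]$. By the separation theorem, one such $Y$ has $H-Y$ orthogonal to $V$. Thus $H/\eta$ is the scaling of the matrix of ones with the ray sums of $Y/\eta$, and $Y/\eta$ has entries in $[1,2/\eta]$.

It remains to find the extreme entries. There is a nonaxial point with $b\rho_*<z<r_N/2$. At that point $H\le e^{-\Lambda_N}$, and $\Lambda_N\ge cn^{(1-\beta)\alpha}$.

Next let $k$ be the first stage with $\Lambda_{k-1}>2n^\beta/\beta$. Since $\alpha\ge1$, we have $r_k\ge cn^{1-2\beta}$. At this stage $h>0$ and $\tau=T$, because $h=0$ would give $\int\sigma\le2n^\beta/\beta$. So a moving $z$-ray with $|z-r_k|\le C$ has $\mu(z)\ge c$. As in Lemma 3(d), it contains a point with $H=\nu\ge c\theta n^{1-2\beta}$. For large $n$ these two entries of $H/\eta$ satisfy the stated inequalities. ∎

**REMARK 2.** The diagonal rays described in [1] lie in the slices of a three dimensional matrix. When all the measured rays lie in one family of parallel slices, the scaling problem separates, and Theorem 1 applies to each slice.

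**REMARK 3.** In (iii), $M$ depends on $\varepsilon$, and we have not determined the exact exponent for a fixed $M$. Part (ii) shows that the exponent is zero when $\kappa\le2$. It does not decide for which of these sets of directions $H$ is bounded above and below independently of $n$.
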